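# State-Dependent Multiple Access Channels with Feedback and Zero Causal Capacity

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We consider $K$-user Multiple Access Channels (MACs) with finite alphabets, i.i.d. states and no input costs. Each transmitter observes its own state, and any subset of the transmitters may have noiseless feedback. We ask how much such a channel can carry with non-causal state information if it carries nothing with causal state information. For one user the answer is nothing. For $q$-ary inputs and two users, we show that the largest possible sum capacity is exactly $\frac12\log q$. For $K\ge3$ it lies between $(K-H_K)\log q$ and $(K-H_K)\log q+2^Kq^{-2/3}$, where $H_K=1+\frac12+\dots+\frac1K$. These statements hold for every feedback pattern. The lower bound is attained by a channel with Slepian-Wolf (SW) type states, whose capacity region we determine. We also characterize the channels of zero capacity under strictly causal, causal and non-causal state information, and show that feedback never makes a zero capacity positive. Finally, we give two-user channels whose non-causal sum capacity grows without bound with two-sided feedback and tends to zero with partial feedback.**

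## I. Introduction

Shannon [1] determined the capacity of a single-user channel with causal state information (SI) at the transmitter, and Gel'fand and Pinsker [2] did so for non-causal SI. For the MAC without states, Gaarder and Wolf [3] discovered that feedback helps. Cover and Leung [4] gave a general feedback scheme, and Willems and van der Meulen [5] attained its rates with one feedback link. MACs with a separate state at each transmitter were treated in [6] and [7], and states were combined with feedback in [8] and [9]. Hajizadeh and Hodtani [10] considered SW-type states under strictly causal, causal and non-causal SI, each with two-sided and with partial feedback.

Setting these models side by side raises a question. Can a channel be useless in one of them and useful in another, and if so, how useful?

Several earlier results come near this question. Jafar [11] bounded the sum-rate advantage of non-causal over causal SI, for independent transmitter states, by the entropy of those states given the receiver's SI. Miretti et al. [12] found the common-message capacity with distributed causal SI. Permuter and Weissman [13] showed that feedback cannot make a zero capacity positive for a class of Markovian MACs with uninformed encoders. For one user and *zero error*, the positivity conditions under the various kinds of SI appear in [14] and [15]. We know of no earlier answer to the question for the MAC.

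The following example shows that the question has content. Let $Z_0$ be uniform on $\{1,2\}$ and known to both transmitters. Let $Z_k$ be a fair bit known to transmitter $k$, with $Z_0,Z_1,Z_2$ independent. Put

$$Y=\begin{cases}(1,\;X_1\oplus Z_2),&Z_0=1,\\(2,\;X_2\oplus Z_1),&Z_0=2.\end{cases}\tag{1}$$

With causal SI the outputs are uniform whatever the transmitters do. With non-causal SI, they can pair a time $i$ at which $Z_0=1$ with a time $j$ at which $Z_0=2$, and send $X_{1,i}=m\oplus Z_{1,j}$ and $X_{2,j}=Z_{2,i}$. The two output bits add up to $m$, so rate $1/2$ is achievable.

This loop is known in other fields. It underlies Feige's counterexample to perfect parallel repetition [16]. It also occurs in the theory of processes without a predefined causal order [17]–[19]. There, Jia and Sakharwade [20] used it to show that a product of valid processes can be invalid, and gave a termwise criterion for this; see also [21]. We identify channels of zero causal capacity with families of classical processes of this kind. Our main task is then to bound the exponential rate at which their products can fail to be normalized.

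In this paper,

1. We characterize the channels of zero capacity under each of the three kinds of SI. The conditions do not depend on feedback. If non-causal SI gives positive capacity, then so does a lookahead of $K-1$ states, while $K-2$ may not suffice (Theorem 1).

2. We bound the non-causal sum capacity of every channel of zero causal capacity in terms of its input alphabets alone (Theorem 2). When the input sizes are powers of a common integer, we construct a channel that attains the main term of the bound, and we find its capacity region (Theorem 3). The remaining term is zero for two users. For fixed $K\ge3$ it vanishes as the smallest input alphabet grows.

3. We construct two-user channels that are nearly useless unless non-causal SI is combined with both feedback links, and nearly extremal when it is (Theorem 4).

We write $S_k$ for all the SI of transmitter $k$. As in [10], the states are of *SW type* if $S_k=(Z_0,Z_k)$ with $Z_0,Z_1,\dots,Z_K$ independent. Our general results allow any joint law of the states, and all our constructions are of SW type.

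Section II fixes the model and notation, and Section III contains the theorems and their proofs.

## II. Definitions

Logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

*Definition 1:* A state-dependent MAC has finite alphabets $\mathcal X_k,\mathcal S_k,\mathcal Y$, a state law $p(s)$ and a memoryless transition law $W(y|x,s)$, where $x=(x_1,\dots,x_K)$ and $s=(s_1,\dots,s_K)$. The state vectors are i.i.d. and independent of the messages. We put

$$P(y,s|x)=p(s)W(y|x,s),\qquad q_k=|\mathcal X_k|\ge2,\qquad a_k=\log q_k .$$

*Definition 2:* A code of length $n$ with lookahead $\ell\in\mathbb Z\cup\{\infty\}$ and feedback set $F\subseteq[K]$ has encoders

$$x_{k,i}:\mathcal M_k\times\mathcal S_k^{\min(i+\ell,n)}\times\mathcal Y^{i-1}\to\mathcal X_k,\qquad i=1,\dots,n,$$

and a decoder that observes $Y^n$. The state argument is absent if $i+\ell\le0$, and the output argument is absent if $k\notin F$.

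The messages $M_k\in\mathcal M_k$ are independent and uniform. Achievable rates and capacity regions are defined through vanishing average error probability $P_e^{(n)}$. The sum capacity is denoted by $C_\ell^F$.

Strictly causal, causal and non-causal SI correspond to $\ell<0$, $\ell=0$ and $\ell=\infty$. For two users, feedback is two-sided if $|F|=2$ and partial if $|F|=1$.

*Definition 3:* An *array* on $B\subseteq[K]$ is a nonnegative function $G(y,s_B|x_B)$. For a tuple $f$ of maps $f_k:\mathcal S_k^n\to\mathcal X_k^n$, $k\in B$, put

$$V_G(y^n;f)=\sum_{s_B^n}\prod_{i=1}^nG(y_i,s_{B,i}|x_{B,i}),\qquad x_k^n=f_k(s_k^n).$$

The array is *consistent*, with output law $Q$, if $V_G(y;t)=Q(y)$ for all $y$ and all single-letter maps $t_k:\mathcal S_k\to\mathcal X_k$.

If $G$ does not depend on $x_k$, we may *delete* transmitter $k$, which gives the array $G^{-k}=\sum_{s_k}G$ on $B\setminus\{k\}$. The channel is *reducible* if, starting from $P$, all $K$ transmitters can be deleted one after another.

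When $P$ is consistent and $Q(y)>0$, the function $P(y,\cdot\,|\,\cdot)/Q(y)$ is a logically consistent classical process in the sense of [18].

*Definition 4:* Let $\tau_1,\dots,\tau_K$ be independent exponential random variables with means $a_1,\dots,a_K$. For $B\subseteq[K]$ put

$$\mu(B)=\mathbb E\max_{k\in B}\tau_k,\qquad \Gamma(B)=\sum_{k\in B}a_k-\mu(B),$$

with $\mu(\emptyset)=0$, and write $\Gamma=\Gamma([K])$.

For two users, $\Gamma=a_1a_2/(a_1+a_2)$. If all inputs are $q$-ary, then $\Gamma=(K-H_K)\log q$.

## III. Main Results

Two identities are used throughout. First, if $G$ does not depend on $x_k$, then summing over $s_k^n$ first gives

$$V_G(y^n;f)=V_{G^{-k}}\big(y^n;(f_j)_{j\ne k}\big).\tag{2}$$

In particular, deletion preserves consistency and the output law.

Second, fix a code, a message tuple $m$ and a sequence $y^n$. Substituting $m$ and $y^n$ into the encoders leaves maps $f^{m,y^n}$ of the states alone, with the same lookahead. The chain rule gives

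$$\Pr\{Y^n=y^n\mid M=m\}=V_P(y^n;f^{m,y^n}).\tag{3}$$

Define $E_k$ as the operator that averages a function over all values of $x_k$. Define $D_k$ as the operator that averages it over the $q_k-1$ values other than the current one, and let $D_A=\prod_{k\in A}D_k$. Then

$$q_kE_k=1+(q_k-1)D_k.\tag{4}$$

The next lemma is the classical form of a standard constraint on processes [17], [19]. We include its proof.

***Lemma 1:*** If $G$ is consistent on $B\neq\emptyset$, then

$$\prod_{k\in B}(1-D_k)G=0\qquad\text{and}\qquad\prod_{k\in B}(1-E_k)G=0 .$$

***Proof:*** Fix $y,s^*,x,x'$. For $A\subseteq B$, let $t^A_k(s_k)=x_k'$ if $k\in A$ and $s_k=s_k^*$, and let $t_k^A(s_k)=x_k$ otherwise. Consistency gives $\sum_A(-1)^{|A|}V_G(y;t^A)=0$.

If $s_k\ne s_k^*$ for some $k$, the contributions of $s$ to the terms $A$ and $A\triangle\{k\}$ cancel. Hence

$$\sum_{A\subseteq B}(-1)^{|A|}G(y,s^*|x'_A,x_{B\setminus A})=0 .$$

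Averaging over all $x'$ with $x'_k\ne x_k$ for every $k$ gives the first identity. The second follows because, by (4), $1-E_k$ is a multiple of $1-D_k$. ∎

We begin with the channels of zero capacity.

***Theorem 1:***

(a) For each $\ell$, if $C_\ell^F=0$ for one $F$, then $C_\ell^F=0$ for all $F$.

(b) For $\ell<0$, $C_\ell^F=0$ if and only if $\sum_sP(y,s|x)$ does not depend on $x$. Also, $C_0^F=0$ if and only if $P$ is consistent.

(c) For $K-1\le\ell\le\infty$, $C_\ell^F=0$ if and only if the channel is reducible.

(d) For every $K\ge2$, some binary-input channel with SW-type states has $C_{K-2}^F=0<C_{K-1}^F$.

***Remark 1.1:*** Part (b) is elementary; compare [12, Theorem 1]. For $K=1$, part (c) says that the capacities of [1] and [2] vanish together.

***Proof:*** Let $(\mathrm N_\ell)$ be the statement that, for every $n$, the law $V_P(\cdot\,;f)$ is the same for all tuples $f$ with lookahead $\ell$.

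*(a)* If $(\mathrm N_\ell)$ holds, then by (3) the output of every code is independent of the messages. Thus $C_\ell^F=0$ for all $F$.

If $(\mathrm N_\ell)$ fails, change the maps one transmitter at a time to find two tuples that differ at a single transmitter and have different output laws. Using these tuples on successive blocks gives that transmitter a binary-input memoryless channel of positive capacity, without feedback. Thus $C_\ell^F>0$ for all $F$.

*(b)* The stated conditions are the case $n=1$ of $(\mathrm N_\ell)$. For the other direction, fix $f$ and condition on $(S^{i-1},Y^{i-1})$. The state $S_i$ still has law $p$. The inputs at time $i$ are constants if $\ell<0$, and have the form $t_k(S_{k,i})$ if $\ell=0$. Under the stated condition, $Y_i$ therefore has one fixed conditional law, and $(\mathrm N_\ell)$ holds.

*(c)* If the channel is reducible, repeated use of (2) gives $(\mathrm N_\infty)$.

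Otherwise, delete transmitters for as long as possible. We reach an array $G$ on some $B\ne\emptyset$ that depends on every $x_k$, $k\in B$. Take $n=|B|$. Every map of this length has lookahead at most $K-1$. If $(\mathrm N_\ell)$ held, (2) would therefore make $G^{\otimes n}$ a consistent array over the $n$-letter alphabets.

Let $\hat E_k=E_k^{\otimes n}$ average over $x_k^n$. These operators are commuting orthogonal projections for the Euclidean inner product. Put

$$\psi=\bigotimes_{k\in B}(1-E_k)G .$$

Then $\hat E_k\psi=0$ for every $k\in B$, because $E_k$ annihilates the factor indexed by $k$. Lemma 1, applied to $G^{\otimes n}$, gives

$$0=\Big\langle\prod_{k\in B}(1-\hat E_k)G^{\otimes n},\psi\Big\rangle=\langle G^{\otimes n},\psi\rangle=\prod_{k\in B}\|(1-E_k)G\|^2>0,$$

which is a contradiction.

*(d)* Let $Z_0$ be uniform on $[K]$, let $Z_1,\dots,Z_K$ be fair bits, and put

$$Y=(Z_0,\;X_{Z_0}\oplus Z_1\oplus\dots\oplus Z_K).$$

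The array $P$ depends on every input, so $C_{K-1}^F>0$ by (c).

Now take maps with lookahead $K-2$ and condition on $Z_0^n$. Consider the parity of the output bits over a nonempty set of times whose largest element is $i$. Among these times, only those in $\{i-K+2,\dots,i\}$ have inputs that can depend on the private states at time $i$. There are at most $K-1$ such times, so some transmitter $k$ is selected by $Z_0$ at none of them.

Flipping $Z_{k,i}$ then flips the parity, so the parity is uniform. Since this holds for every nonempty set of times, the output bits are jointly uniform. Hence $(\mathrm N_{K-2})$ holds. ∎

***Remark 1.2:*** The channels $Y=X_1\oplus Z_2$ and $Y'=X_2'\oplus Z_1'$, with independent fair bits as private states, are both reducible. Each has zero capacity for all $\ell$ and $F$. Used in parallel, they carry one bit with causal SI, through $X_1=m\oplus Z_1'$ and $X_2'=Z_2$.

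***Remark 1.3:*** The causal region printed in [10, Theorem 2] lets the auxiliary variables depend on the states. For channel (1), the choice of constant $U$, $V_k=(Z_0,Z_k)$ and $X_k=0$ places $(\frac12,\frac12)$ in that region, although the causal capacity is zero. That statement therefore cannot hold as printed. We use only the model of [10].

We now turn to the main question. Define $q=\min_kq_k$ and

$$\theta=\frac1{1+q^{1/3}+q^{2/3}},\qquad \eta_1=1,\qquad \eta_b=1+(2^{b-2}-1)\theta\quad(b\ge2),$$

and put $\delta_b=\sum_{j=1}^b\log\eta_j$. For $b\geq2$ we have $\log\eta_b\le\min\{b-2,\,2^{b-1}q^{-2/3}\}$, so

$$\delta_2=0,\qquad \delta_K\le\min\Big\{\tbinom{K-1}2,\;2^Kq^{-2/3}\Big\}.\tag{5}$$

***Theorem 2:*** If the causal sum capacity of a channel is zero, then for every $F$,

$$C_\infty^F\le\Gamma+\delta_K .$$

More precisely, every code of length $n$ satisfies

$$1-P_e^{(n)}\le\frac{2^{n(\Gamma+\delta_K)}}{\prod_k|\mathcal M_k|},\tag{6}$$

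even if every transmitter knows all the messages.

***Remark 2.1:*** For three or more parties, a consistent process need not be a mixture of causally ordered ones [18]. So we cannot prove the theorem by splitting $P$ into reducible parts. Instead we bound $P$ by a geometric mean of arrays from each of which one transmitter can be deleted.

***Lemma 2:*** Let $G$ be consistent on $B$, with $|B|=b\ge1$ and output law $Q$. Put $w=\sum_{k\in B}1/a_k$ and $p_k=1/(wa_k)$. There are consistent arrays $G_k$ on $B$, $k\in B$, with output law $Q$, such that $G_k$ does not depend on $x_k$ and, pointwise,

$$G\le\eta_b\,2^{(b-1)/w}\prod_{k\in B}G_k^{\,p_k}.\tag{7}$$

***Proof:*** Put

$$G_k=\frac1{\eta_b}E_k\Big(1+\theta\sum_CD_C\Big)G,$$

where $C$ runs over the nonempty subsets of $B\setminus\{k\}$ of even size. This array does not depend on $x_k$.

Identify each $\mathcal X_j$ with a cyclic group. Then $E_j$ and $D_j$ are averages of shifts of $x_j$, and by the choice of $\eta_b$, the array $G_k$ is a convex combination of shifted copies of $G$. A shift can be absorbed into the maps $t_j$. Hence $G_k$ is consistent with output law $Q$.

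Fix a point at which $G>0$. For each $A\subseteq B$ of odd size, let $\lambda_A=D_AG/G\ge0$ at that point. By Lemma 1,

$$\sum_{|A|\text{ odd}}\lambda_A=\sum_{|A|\text{ even}}\frac{D_AG}{G}\ge1,\tag{8}$$

since $A=\emptyset$ contributes 1. Using (4) and dropping nonnegative terms,

$$\frac{q_k\eta_bG_k}{G}\ge L_k(\lambda):=1+(q_k-1)\Big(\lambda_{\{k\}}+\theta\sum_{\substack{A\ni k\\|A|\ge3\text{ odd}}}\lambda_A\Big).\tag{9}$$

The function $\Phi(\lambda)=\sum_{k\in B}a_k^{-1}\log L_k(\lambda)$ is concave and coordinatewise nondecreasing on the nonnegative orthant. We evaluate it at the unit vectors.

- At the unit vector of a singleton, $\Phi=1$.
- At the unit vector of a set $A$ with $|A|\ge3$, each $k\in A$ has $L_k=1+(q_k-1)\theta\ge q_k^{1/3}$, because $\theta\ge(q_k^{1/3}-1)/(q_k-1)$. So $\Phi\ge|A|/3\ge1$.

By concavity, $\Phi\ge1$ on the unit simplex. By monotonicity and (8), $\Phi(\lambda)\ge1$. Now (9) gives

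$$b+\sum_{k\in B}\frac1{a_k}\log\frac{\eta_bG_k}{G}\ge1 .$$

Dividing by $w$ and rearranging gives (7). ∎

***Proof of Theorem 2:*** We first derive a recursion for $\Gamma$, in the notation of Lemma 2. The minimum of the $\tau_k$, $k\in B$, has mean $1/w$ and is attained at $k$ with probability $p_k$. Subtracting it from every $\tau_k$ lowers $\sum_B\tau_k-\max_B\tau_k$ by $(b-1)\min_B\tau_k$. By memorylessness, the $b-1$ nonzero remainders are independent exponentials with their original means. Hence

$$\Gamma(B)=\frac{b-1}{w}+\sum_{k\in B}p_k\,\Gamma(B\setminus\{k\}).\tag{10}$$

We claim that every consistent array $G$ on $B$ with output law $Q$ satisfies, for all $n$, $y^n$ and $f$,

$$V_G(y^n;f)\le2^{n(\Gamma(B)+\delta_{|B|})}\prod_{i=1}^nQ(y_i).\tag{11}$$

For $B=\emptyset$ this is an equality. For $|B|=b\ge1$, apply (7) to each of the $n$ factors in $V_G$. Since $\sum_kp_k=1$, Hölder's inequality for the sum over $s_B^n$ gives

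$$V_G(y^n;f)\le\big(\eta_b2^{(b-1)/w}\big)^n\prod_{k\in B}V_{G_k}(y^n;f)^{p_k}.$$

By (2), we may replace $G_k$ by $G_k^{-k}$, which is consistent on $B\setminus\{k\}$ with output law $Q$. The induction hypothesis and (10) now give (11).

By Theorem 1(b), $P$ is consistent. Equations (3) and (11) give, for every message tuple $m$,

$$\Pr\{Y^n=y^n\mid M=m\}\le2^{n(\Gamma+\delta_K)}\prod_iQ(y_i).$$

Sum this over the decoding set of $m$ and average over $m$. The decoding sets are disjoint, so (6) follows. The argument did not use which transmitter knows which message. ∎

Next we construct a channel that attains $\Gamma$. Suppose that $q_k=r^{d_k}$ for integers $r\ge2$ and $d_k\ge1$, and let $\mathcal X_k=\mathbb Z_r^{d_k}$.

Define the *random-order channel* as follows. The common state $Z_0$ is a random linear order $\prec$ on $[K]$, distributed as the order in which $k\prec j$ means $\tau_k<\tau_j$. The private state of transmitter $j$ is $Z_j=(Z_{kj})_{k\ne j}$, where the *masks* $Z_{kj}$ are independent and $Z_{kj}$ is uniform on $\mathcal X_k$. The output is

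$$Y=\big(Z_0,\;(X_k+Z_{kj})_{k\prec j}\big).\tag{12}$$

For two binary inputs this is channel (1).

Define $\mathcal C$ as the set of nonnegative rate tuples satisfying

$$\sum_{k\in A}R_k\le g(A):=\sum_{k\in A}a_k-\mu([K])+\mu([K]\setminus A)\qquad\text{for all }A\subseteq[K].\tag{13}$$

***Theorem 3:*** The random-order channel has zero causal sum capacity. With non-causal SI and any $F$, its capacity region is $\mathcal C$ and its sum capacity is $\Gamma$.

***Proof:*** Fix single-letter maps, condition on $Z_0$, and reveal the private states in the order $\prec$. The block $(X_k+Z_{kj})_{k:\,k\prec j}$ is uniform given the states of the predecessors of $j$. Those states determine all earlier blocks. So the output is uniform given $Z_0$, and $P$ is consistent. By Theorem 1(b), the causal capacity is zero.

For nonempty $T\subseteq[K]$, put

$$\omega_T=\int_0^\infty\Pr\big[\{j:\tau_j>t\}=T\big]\,dt=\int_0^\infty\prod_{j\in T}e^{-t/a_j}\prod_{j\notin T}(1-e^{-t/a_j})\,dt .$$

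Conditioning on $\tau_k$, whose density is $a_k^{-1}e^{-t/a_k}$, gives

$$a_k\Pr\big[\{k\}\cup\{j:k\prec j\}=T\big]=\omega_T\qquad\text{for every }k\in T.\tag{14}$$

The scheme below works because the right side is the same for all $k\in T$.

Summing the defining integrals gives $\mu(B)=\sum_{T:\,T\cap B\ne\emptyset}\omega_T$, and in particular $a_k=\sum_{T\ni k}\omega_T$. It follows that

$$g(A)=\sum_T\omega_T\min\{|A\cap T|,\,|T|-1\}.\tag{15}$$

For $k\notin B$, summing (14) over the sets $T\ni k$ that avoid $B$ gives

$$a_k\Pr[\,j\prec k\text{ for all }j\in B\,]=\mu(B\cup\{k\})-\mu(B).\tag{16}$$

***Achievability:*** By (15), $g$ is nondecreasing and submodular, with $g(\emptyset)=0$. For such a function, Edmonds' theorem [24] says that every point of (13) is dominated by a convex combination of the corner points

$$R_{k_\nu}=g(\{k_1,\dots,k_\nu\})-g(\{k_1,\dots,k_{\nu-1}\}),$$

one for each enumeration $k_1,\dots,k_K$ of $[K]$. By time sharing, it suffices to achieve each corner.

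Fix an enumeration, and let $j_T$ be the last member of $T$ in it. By (15), the corner is

$$R_k=\sum_{T\ni k,\;j_T\ne k}\omega_T,\tag{17}$$

and its sum rate is $g([K])=\Gamma$.

The scheme uses no feedback. It groups symbols by subsets of users, as in coded caching [22], and applies within each group the sum strategy from guessing games on complete graphs [23].

***Code Construction:*** At each time, transmitter $k$ has $d_k$ positions, each holding a symbol of $\mathbb Z_r$. Label these positions with the set $\{k\}\cup\{j:k\prec j\}$ for that time.

Fix $\epsilon>0$ and put $N_T=\lfloor n(1-\epsilon)\omega_T/\log r\rfloor$. Declare an error if, for some $T$, a member of $T$ has fewer than $N_T$ positions labelled $T$. Otherwise form $N_T$ groups for each $T$, where group $\nu$ consists of the $\nu$th position labelled $T$ of each member of $T$. The groups are disjoint and depend only on $Z_0^n$, which is known to the transmitters and the decoder.

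***Encoding:*** Consider one group of $T$. Let $x_k$ be the symbol in the position of transmitter $k$. For $j\in T\setminus\{k\}$, let $z_{kj}$ be the coordinate of $Z_{kj}$ at that time and position. Transmitter $j$ knows $z_{kj}$ in advance. It sends

$$x_j=u_j+\sum_{k\in T\setminus\{j\}}z_{kj},$$

where $u_{j_T}=0$ and every other $u_j$ is a fresh message symbol. Positions outside the groups hold 0.

***Decoding:*** By the choice of labels, the receiver has $x_k+z_{kj}$ for all distinct $k,j\in T$. It computes

$$v_j=\sum_{k\in T\setminus\{j\}}(x_k+z_{kj})=\sum_{k\in T}x_k-u_j,$$

and recovers $u_j=v_{j_T}-v_j$.

***Analysis of the error probability:*** The only error is a shortage of positions. By (14), each $k\in T$ has on average $\omega_T/\log r$ positions labelled $T$ per channel use. The error probability therefore tends to zero by the law of large numbers. Letting $\epsilon\to0$ gives (17).

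***Converse:*** Allow feedback to all transmitters. Let $A=\{k_1,\dots,k_h\}$, and put $B_\nu=A^c\cup\{k_1,\dots,k_{\nu-1}\}$. Write $\prec_i$ for the order at time $i$. Define the following lists:

- $Z'$ consists of the masks $Z_{kj,i}$ with $j\in A$ and $k\prec_ij$.
- $Y'$ consists of the corresponding output components $X_{k,i}+Z_{kj,i}$.
- $\Omega$ consists of $M_{A^c}$, $Z_0^n$ and all masks not in $Z'$.
- $U$ consists of the inputs $X_{k_\nu,i}$ such that $k_\nu\prec_ij$ for some $j\in B_\nu$.

The messages $M_A$ are independent of $\Omega$. Given $(\Omega,M_A)$, the list $Z'$ is uniform on the set in which $Y'$ takes values. Thus $H(Y'|\Omega)\le H(Z'|\Omega,M_A)$.

*The triple $(Y',U,\Omega)$ determines $Y^n$.* Argue by induction on time. A missing component at time $i$ has the form $X_{k,i}+Z_{kj,i}$ with $j\in A^c$, so its mask is in $\Omega$. If $k\in A$, then $X_{k,i}$ is in $U$. If $k\in A^c$, then $X_{k,i}$ is a function of $\Omega$ and $Y^{i-1}$.

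*Together with $M_A$, this triple determines $Z'$.* Suppose the state sequences of the transmitters in $B_\nu$ are known, as they are for $\nu=1$. Since $Y^n$ and all messages are known, so are the inputs of these transmitters. Let $k\prec_ik_\nu$. Either $k\in B_\nu$, or $k=k_{\nu'}$ with $\nu'>\nu$, in which case $X_{k,i}$ is in $U$. In both cases we can subtract $X_{k,i}$ from the output and obtain $Z_{kk_\nu,i}$. The other masks of $k_\nu$ are in $\Omega$. So the states of $B_{\nu+1}$ are known, and the induction continues.

These two facts give

$$\begin{aligned}
I(M_A;Y^n|\Omega)&\le I(M_A;Y',U|\Omega)\\
&\le H(Y'|\Omega)+H(U|\Omega)-H(Z'|\Omega,M_A)\\
&\le H(U|\Omega)\\
&\le n\sum_{\nu=1}^h\big(a_{k_\nu}-\mu(B_{\nu+1})+\mu(B_\nu)\big)=ng(A).
\end{aligned}$$

The last inequality bounds $H(U|\Omega)$ by the expected length of $U$ in bits, computed from (16). Fano's inequality now gives (13). ∎

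For a fixed $F$, define $C^*$ as the supremum of $C_\infty^F$ over all channels with input sizes $q_1,\dots,q_K$ and zero causal sum capacity.

***Corollary 1:*** If the $q_k$ are powers of a common integer, then $\Gamma\le C^*\le\Gamma+\delta_K$. In particular, for two such users,

$$\frac1{C^*}=\frac1{\log q_1}+\frac1{\log q_2},$$

and for $K$ users with $q$-ary inputs,

$$0\le C^*-(K-H_K)\log q\le2^Kq^{-2/3}.$$

For arbitrary input sizes, $\Gamma-K\le C^*\le\Gamma+\delta_K$.

***Proof:*** Everything except the last lower bound follows from Theorems 2 and 3 and (5). For that bound, use the random-order channel with input sizes $2^{\lfloor a_k\rfloor}$, and let each surplus letter act as the zero letter. Rounding down lowers $\sum_ka_k$ by less than $K$ and does not increase $\mu([K])$. ∎

Feedback does not affect whether the capacity vanishes, and the channel of Theorem 3 does not need it. For a particular channel, however, it can decide almost the whole capacity.

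Define a two-user channel from integers $1\le c<a$ as follows. The inputs are $a$-bit words, and $N=2^c$. The common state $Z_0$ is uniform on $\{1,2\}$. The private state $Z_k=(J_k,T_k)$ consists of a uniform index $J_k\in\mathbb Z_N$ and an independent table $T_k$ of $N$ independent uniform $a$-bit words. The output is

$$Y=\begin{cases}\big(1,\;J_1,\;X_1\oplus T_2(J_1)\big),&Z_0=1,\\ \big(2,\;J_2,\;X_2\oplus T_1(J_2)\big),&Z_0=2.\end{cases}\tag{18}$$

***Theorem 4:*** For channel (18), $C_\ell^F=0$ for all $\ell\le0$ and all $F$. Moreover,

$$C_\infty^F\le\frac a{2N}\quad\text{if }|F|\le1,\qquad\qquad\frac{a-c}2\le C_\infty^{\{1,2\}}\le\frac a2 .$$

***Remark 4.1:*** Take $a\ge8$ and $c=\lceil2\log a\rceil$. In five of the six models of [10], the sum capacity is then at most $1/(2a)$. In the sixth, it is at least $a/2-\log a-1/2$.

***Proof:*** Under single-letter maps, the table entry in (18) is uniform and independent of the index and the input that appear with it. So $P$ is consistent. Theorems 1 and 2 give the zero capacities and the upper bound $a/2$.

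***Achievability:*** Let $i_1<i_2<\cdots$ be the times with $Z_0=1$, and $j_1<j_2<\cdots$ those with $Z_0=2$. Put $\Delta=\lceil n^{2/3}\rceil$ and $h=\lfloor n/2\rfloor-3\Delta$.

By Kolmogorov's maximal inequality, with probability tending to one, $|i_\nu-2\nu|<\Delta$ and $|j_\nu-2\nu|<\Delta$ for all $\nu\le h+2\Delta$. Declare an error otherwise. Then

$$j_\nu<i_{\nu+\Delta}<j_{\nu+2\Delta}\le n\qquad\text{for }1\le\nu\le h .$$

Split each word into a head of $c$ bits and a tail of $a-c$ bits. For each $\nu\le h$, write $i=i_{\nu+\Delta}$ and $j=j_{\nu+2\Delta}$, and let $m_\nu$ be $a-c$ message bits of transmitter 1.

1. At time $j_\nu$, transmitter 2 sends the future index $J_{2,j}$ as its head. Transmitter 1 knows the table entry that masks it, and so reads it from the feedback.
2. At time $i$, transmitter 1 sends the tail $m_\nu\oplus\operatorname{tail}T_{1,j}(J_{2,j})$. Transmitter 2 reads $J_{1,i}$ from the feedback.
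3. At time $j$, transmitter 2 sends as its tail the tail of $T_{2,i}(J_{1,i})$.

No head or tail is assigned twice, and unassigned ones are zero. The tails of the output words at times $i$ and $j$ add up to $m_\nu$. The rate $h(a-c)/n$ tends to $(a-c)/2$.

***Converse:*** By symmetry it suffices to treat $F=\{1\}$. Put $M=(M_1,M_2)$ and $\Omega=(Z_0^n,J_1^n,J_2^n)$. Let $U_k$ list the entries of $T_k^n$ that are used in (18), and let $U_1'$ list the other entries of $T_1^n$. Let $\Xi$ list the inputs of transmitter 2 at the times with $Z_0=2$. Since transmitter 2 has no feedback, $\Xi$ is a function of $(M_2,Z_0^n,J_2^n,T_2^n)$.

Given $(M,\Omega,\Xi,U_1')$, the output $Y^n$ determines $U_1$, hence $T_1^n$, hence $X_1^n$, and hence $U_2$. Also, $T_1^n$ is independent of $(M,\Omega,T_2^n,\Xi)$. Therefore

$$H(Y^n|M,\Omega)\ge H(U_1,U_2|M,\Omega,\Xi,U_1')=na-I(U_2;\Xi|M,\Omega).$$

Since $H(Y^n|\Omega)\le na$, we obtain

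$$I(M;Y^n|\Omega)\le I(U_2;\Xi|M,\Omega).\tag{19}$$

Now fix $(M,Z_0^n,J_2^n)$. Then $\Xi$ is a function of $T_2^n$, and $J_1^n$ is uniform and independent of $T_2^n$. For $e\in\mathbb Z_N^n$, let $U_2[e]$ be the list of entries that would be used if $J_1^n=e$.

The $N$ lists $U_2[e+(u,\dots,u)]$, $u\in\mathbb Z_N$, involve disjoint entries and are therefore independent. Hence

$$\sum_{u\in\mathbb Z_N}I\big(U_2[e+(u,\dots,u)];\Xi\big)\le H(\Xi).$$

Average over $e$ and over the fixed variables. The expected length of $\Xi$ is $na/2$ bits, so the right side of (19) is at most $na/(2N)$. Since $M$ is independent of $\Omega$, Fano's inequality completes the proof. ∎

## Conclusion

A state-dependent MAC with $q$-ary inputs can have zero capacity with causal SI and yet carry the fraction $1-H_K/K$ of its total input rate with non-causal SI. This fraction is the largest possible for two users, and it is asymptotically the largest for each fixed $K$ as $q$ grows. Feedback never makes a zero capacity positive, but a second feedback link can raise a positive capacity by an arbitrarily large factor. For $K\ge3$, we have not determined whether the term $\delta_K$ in Theorem 2 can be removed.

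## References

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inform. Theory*, vol. 9, pp. 19–31, 1980.

[3] N. T. Gaarder and J. K. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inform. Theory*, vol. 21, pp. 100–102, 1975.

[4] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inform. Theory*, vol. 27, pp. 292–298, 1981.

[5] F. M. J. Willems and E. C. van der Meulen, "Partial feedback for the discrete memoryless multiple access channel," *IEEE Trans. Inform. Theory*, vol. 29, pp. 287–290, 1983.

[6] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Double state," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

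[7] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," arXiv:0904.1892.

[8] W. Wu, S. Vishwanath, and A. Arapostathis, "On the capacity of multiple access channels with state information and feedback," arXiv:cs/0606014.

[9] M. Li, O. Simeone, and A. Yener, "Multiple access channels with states causally known at transmitters," arXiv:1011.6639.

[10] S. Hajizadeh and G. A. Hodtani, "State-dependent multiple access channel with feedback," arXiv:1212.3550.

[11] S. A. Jafar, "Capacity with causal and non-causal side information: A unified view," *IEEE Trans. Inform. Theory*, vol. 52, pp. 5468–5474, 2006.

[12] L. Miretti, M. Kobayashi, D. Gesbert, and P. de Kerret, "Cooperative multiple-access channels with distributed state information," arXiv:1911.07899.

[13] H. Permuter and T. Weissman, "Capacity region of the finite-state multiple access channel with and without feedback," arXiv:0708.0271.

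[14] A. Bracher and A. Lapidoth, "The zero-error feedback capacity of state-dependent channels," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[15] M. Kovačević, C. Wang, and V. Y. F. Tan, "Fundamental limits of communication over state-dependent channels with feedback," arXiv:1712.07756.

[16] U. Feige, "On the success probability of the two provers in one-round proof systems," in *Proc. 6th Structure in Complexity Theory Conf.*, 1991.

[17] O. Oreshkov, F. Costa, and Č. Brukner, "Quantum correlations with no causal order," *Nature Communications*, vol. 3, 1092, 2012.

[18] Ä. Baumeler and S. Wolf, "The space of logically consistent classical processes without causal order," arXiv:1507.01714.

[19] O. Oreshkov and C. Giarmatzi, "Causal and causally separable processes," *New J. Phys.*, vol. 18, 093020, 2016.

[20] D. Jia and N. Sakharwade, "Process products need qualification," arXiv:1706.05532.

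[21] P. A. Guérin, M. Krumm, C. Budroni, and Č. Brukner, "Composition rules for quantum processes: a no-go theorem," arXiv:1806.10374.

[22] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inform. Theory*, vol. 60, pp. 2856–2867, 2014.

[23] S. Riis, "Information flows, graphs and their guessing numbers," *Electron. J. Combin.*, vol. 14, R44, 2007.

[24] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.
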